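# A Short Proof of the Basic Theorem of Complementarity for the Generalized Variational-like Inequality Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao's basic theorem of complementarity concerns variational-like inequalities with contractible-valued data on a continuously expanding family of compact convex sets with closed union. It provides a closed connected set of solutions which contains a solution for every member of the family, and which can be taken maximal or minimal. We prove the theorem under its original hypotheses, using only Brouwer's fixed point theorem, Tietze's extension theorem and Zorn's lemma. A single minimal-set argument gives existence, connectedness and minimality, with no parametric fixed point theorem and no separation lemma for continua. The argument also closes a gap in the original proof of minimality.

## 0. Notation

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbf R^n$, $\operatorname{dist}(x,A)$ for the Euclidean distance from $x$ to $A$, and $\mathbf R_+$ for $[0,\infty)$. The relative boundary of a cube $\sigma$ is $\partial\sigma$. "Maximal" and "minimal" refer to inclusion.

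## 1. Introduction

Let $K\subset\mathbf R^n$ and $C\subset\mathbf R^m$. Let $F:K\to C$ be a point-to-set mapping, and let $\theta:K\times C\to\mathbf R^n$ and $\tau:K\times K\to\mathbf R^n$ be functions. For $A\subset K$, a point $x\in A$ solves the *generalized variational-like inequality problem* $GVIP(F,\theta,\tau,A,C)$ of Parida and Sen [11] if some $y\in F(x)$ satisfies

$$\langle\theta(x,y),\tau(u,x)\rangle\ge0,\quad\forall u\in A.$$

A basic theorem of complementarity lets $A$ run through an expanding family $D(t)$ and finds a connected set of solutions. Eaves [3] derived the first such result from Browder's parametric fixed point theorem [2], and Kojima [8] generalized it. Yao [13, Theorem 2.2] extended it to the problem above.

Yao's proof quotes an existence theorem for each fixed $t$ and Mas-Colell's extension [9] of Browder's theorem to contractible values. It then applies Zorn's lemma in a separate argument for minimality, which is incomplete (see Remark (i) below). We know of no later proof of Yao's theorem, but its ingredient, Browder's theorem, has since been simplified. Solan and Solan [12] deduced it from Brouwer's theorem, and Amster [1, Remark 2.1] shortened their argument to Whyburn's separation lemma followed by one fixed point step. To reach Yao's theorem from there, one must still pass to contractible values, transfer the resulting continua to the original problem, and prove minimality for sets that may be unbounded.

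The aim of this note is to bypass the parametric theorem. We replace the parameter $t$ by a bounded continuous function $\varphi(x)$, and consider the closed sets of solutions that contain a solution for every $\varphi$. The minimal sets of this kind turn out to be exactly the minimal sets of the theorem.

Several ideas are borrowed. Letting the parameter depend on the point is the device of [12] and [1], and is familiar from topological transversality [5]. Minimal closed sets that meet the graph of every continuous function are the minimal *blocking sets* of Kellum and Garrett [6]. Proving that a minimal set is connected by patching two functions goes back to Kinoshita [7]. The mapping $\Pi\times F$ and the closedness of the solution set come from [13]. Lemma 2.1 is a special case of the Eilenberg–Montgomery theorem [4]. We prove it in full, by a sequential form of the approximation method of Mas-Colell [9] (see also McLennan [10]). The contribution here is the combination of these ideas, in particular Steps 3 and 4 below.

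Section 2 contains the lemma, the theorem and some remarks.

## 2. The Main Result

A nonempty set $P$ is *contractible* if there is a continuous $h:P\times[0,1]\to P$ with $h(\cdot,1)$ the identity and $h(\cdot,0)$ constant. A product of two contractible sets is contractible.

A point-to-set mapping is *upper continuous* if its graph is closed. It is *uniformly compact near* $x$ if it maps some neighborhood of $x$ into a bounded set. If this holds at every point, then compact sets have bounded images.

A point-to-set mapping $D:\mathbf R_+\to\mathbf R^n$ is *isotone* if $D(s)\subset D(t)$ for $s\le t$. It is *continuous* if it is upper continuous and, whenever $t_k\to t$ and $u\in D(t)$, there are $u_k\in D(t_k)$ with $u_k\to u$. These are the two properties of continuity used in [13].

Besides Zorn's lemma, we use two classical theorems.

* *Brouwer:* a continuous function from a cube into itself has a fixed point.
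* *Tietze (applied to each coordinate):* a continuous function from a closed subset of a metric space into a cube extends continuously to the whole space, with values in that cube.

**Lemma 2.1.** *Let $B\subset\mathbf R^N$ be nonempty, compact and convex, and let $G:B\to B$ be an upper continuous point-to-set mapping with contractible values. Then $z\in G(z)$ for some $z\in B$.*

**Proof.** Enclose $B$ in a cube and compose $G$ with the nearest-point projection of the cube onto $B$. This creates no new fixed points, so we may assume that $B$ is a cube. Let $\Gamma$ be the graph of $G$, a compact set. Define the *error* of a continuous function $f$ from a compact subset of $B$ into $B$ to be

$$\max_z\ \operatorname{dist}\big((z,f(z)),\Gamma\big).$$

Cut $B$ into $k^N$ equal cubes, and let $B_k^j$ be the union of their $j$-dimensional faces. We show by induction on $j$ that there are continuous $f_k:B_k^j\to B$ whose errors tend to $0$ as $k\to\infty$. For $j=0$, choose $f_k(z)\in G(z)$ at each vertex $z$.

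Suppose the $f_k$ are given for some $j<N$. On each $(j+1)$-dimensional face $\sigma$, the function $f_k|_{\partial\sigma}$ has continuous extensions $\sigma\to B$. Choose one whose error is within $1/k$ of the infimum. These extensions fit together to give a continuous function on $B_k^{j+1}$.

Assume that the errors of these functions do not tend to $0$. Then there are $\varepsilon>0$ and, for infinitely many $k$, a face $\sigma_k$ on which *every* extension of $f_k|_{\partial\sigma_k}$ has error at least $\varepsilon$. Along a subsequence, the faces $\sigma_k$ shrink to a point $a$. By Tietze's theorem, a contraction of $G(a)$ extends to a continuous $h:B\times[0,1]\to B$ with $h(\cdot,1)$ the identity of $B$ and $h(\cdot,0)$ constant. Let $c_k$ be the center of $\sigma_k$, and put

$$g_k\big((1-s)c_k+sz\big)=h(f_k(z),s),\qquad z\in\partial\sigma_k,\ 0\le s\le1.$$

This is a continuous extension of $f_k|_{\partial\sigma_k}$. So at some point $w_k=(1-s_k)c_k+s_kz_k$, with $z_k\in\partial\sigma_k$, we have

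$$\operatorname{dist}\big((w_k,g_k(w_k)),\Gamma\big)\ge\varepsilon.$$

Along a further subsequence, $s_k\to s$ and $f_k(z_k)\to b$. Since $z_k\to a$ and the errors of the $f_k$ tend to $0$, we have $b\in G(a)$, and hence $h(b,s)\in G(a)$. Thus $(w_k,g_k(w_k))\to(a,h(b,s))\in\Gamma$. This contradiction completes the induction.

For $j=N$, Brouwer's theorem gives points $z_k=f_k(z_k)$. Then $\operatorname{dist}((z_k,z_k),\Gamma)\to0$, so any cluster point of $\{z_k\}$ is a fixed point of $G$. $\square$

We can now prove Yao's theorem.

**Theorem 2.2.** (Yao [13, Theorem 2.2]) *Let $K\subset\mathbf R^n$ and $C\subset\mathbf R^m$ be closed and convex, and let $\theta:K\times C\to\mathbf R^n$ and $\tau:K\times K\to\mathbf R^n$ be continuous. Let $F:K\to C$ be upper continuous, with contractible values, and uniformly compact near every point. Let $D:\mathbf R_+\to K$ be continuous and isotone, with nonempty bounded convex values, with $D(0)=\{0\}$, and with $\bigcup_tD(t)$ closed. Assume that*

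(i) *$\langle\theta(x,y),\tau(x,x)\rangle\ge0$ for all $(x,y)\in K\times C$;*

(ii) *for all $(x,y,t)\in K\times C\times\mathbf R_+$, the set $\Pi(x,y,t)$ of minimizers of $u\mapsto\langle\theta(x,y),\tau(u,x)\rangle$ over $D(t)$ is contractible.*

*Then $K$ has a closed connected subset $S$ such that*

(iii) *every point of $S$ solves $GVIP(F,\theta,\tau,D(t),C)$ for some $t\in\mathbf R_+$;*

(iv) *for every $t\in\mathbf R_+$, some point of $S$ solves $GVIP(F,\theta,\tau,D(t),C)$.*

*Among the closed connected sets satisfying (iii) and (iv), there are a maximal one and a minimal one.*

As in [8, 13], a closed connected set satisfying (iii) and (iv) is called a *Browder set*.

**Proof.** Each $D(t)$ is compact. Put

$$p(x,y,u)=\langle\theta(x,y),\tau(u,x)\rangle,\qquad\mu(x,y,t)=\min_{u\in D(t)}p(x,y,u),$$

$$W(t)=\{x\in K:\mu(x,y,t)\ge0\text{ for some }y\in F(x)\}.$$

The solution set of $GVIP(F,\theta,\tau,D(t),C)$ is $V(t)=D(t)\cap W(t)$. As $t$ grows, $D(t)$ increases and $W(t)$ decreases. Let $X=\bigcup_tV(t)$. Then (iii) says that $S\subset X$, and (iv) says that $S$ meets every $V(t)$.

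*Step 1. The mappings $\Pi$, $W$ and $V$ are upper continuous, and $X$ is closed.*

Let $(x_k,y_k,t_k)\to(x,y,t)$. Take $u\in\Pi(x,y,t)$ and $u_k\in D(t_k)$ with $u_k\to u$. Then

$$\limsup_k\mu(x_k,y_k,t_k)\le\lim_kp(x_k,y_k,u_k)=\mu(x,y,t).\tag{1}$$

Since $\Pi(x,y,t)=\{u\in D(t):p(x,y,u)\le\mu(x,y,t)\}$, it follows that $\Pi$ is upper continuous.

Next let $x_k\in W(t_k)$ and $(x_k,t_k)\to(x,t)$. The corresponding points $y_k\in F(x_k)$ are bounded, so they cluster at some $y\in F(x)$. By (1), $x\in W(t)$. Hence $W$ is upper continuous, and so is $V$.

Finally, let $x_k\in V(t_k)$ and $x_k\to x$. Since $\bigcup_tD(t)$ is closed, $x\in D(s)$ for some $s$. If $\{t_k\}$ has a finite cluster point $t$, then $x\in V(t)$. Otherwise $x_k\in W(s)$ for all large $k$, and then $x\in V(s)$. In both cases $x\in X$.

*Step 2. For every bounded continuous $\varphi:\mathbf R^n\to\mathbf R_+$, the set*

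$$Z(\varphi)=\{x:x\in V(\varphi(x))\}$$

*is a nonempty compact subset of $X$.*

Let $\varphi\le T$. The set $Z(\varphi)$ is closed by Step 1, and it lies in $X\cap D(T)$. Intersecting $K$ and $C$ with large closed balls, we obtain compact convex sets $K_0\supset D(T)$ and $C_0\supset F(K_0)$. Lemma 2.1 applies to the mapping

$$(x,y)\mapsto\Pi(x,y,\varphi(x))\times F(x)$$

of $K_0\times C_0$ into itself. At a fixed point we have $x\in D(\varphi(x))$ and $y\in F(x)$, and $\mu(x,y,\varphi(x))=p(x,y,x)\ge0$ by (i). Thus $x\in Z(\varphi)$.

Call a closed subset of $X$ *blocking* if it meets every $Z(\varphi)$. By Steps 1 and 2, $X$ is blocking.

*Step 3. A minimal blocking set exists, and every such set is a Browder set.*

Since each $Z(\varphi)$ is compact, the intersection of a nonempty chain of blocking sets is blocking. By Zorn's lemma there is a minimal blocking set.

Let $S$ be such a set. It is closed and satisfies (iii), and constant functions $\varphi$ give (iv). Suppose $S$ is the union of disjoint nonempty closed sets $S_1$ and $S_2$. By minimality, each $S_i$ misses some $Z(\varphi_i)$. With $d_i=\operatorname{dist}(\cdot,S_i)$, the function

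$$\varphi=\frac{d_2\varphi_1+d_1\varphi_2}{d_1+d_2}$$

is bounded, continuous and nonnegative, and it equals $\varphi_i$ on $S_i$. Therefore $S$ misses $Z(\varphi)$, a contradiction. So $S$ is connected.

*Step 4. Every Browder set is blocking.*

Let $S$ be a Browder set, and let $\varphi:\mathbf R^n\to[0,T]$ be continuous. The sets

$$\{x\in S:x\in D(\varphi(x))\}\qquad\text{and}\qquad\{x\in S:x\in W(\varphi(x))\}$$

are closed. They cover $S$, because a point $x\in S\cap V(t)$ belongs to the first if $t\le\varphi(x)$ and to the second if $t\ge\varphi(x)$. In particular, the first contains $S\cap V(0)$ and the second contains $S\cap V(T)$, so both are nonempty by (iv). Since $S$ is connected, they have a common point, and this point lies in $Z(\varphi)$.

By Steps 3 and 4, a minimal blocking set $S$ is a minimal Browder set. The connected component of the closed set $X$ that contains $S$ is a maximal Browder set. $\square$

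#### Remarks.

(i) In [13], Zorn's lemma is applied to the Browder sets themselves. The intersection of a chain is declared to be a Browder set without a proof that it is connected, and it need not be. Take $K=\mathbf R^2$, $C=\{0\}$, $F(x)=\{0\}$, $\theta\equiv0$ and $\tau(u,x)=u-x$, and let $D(t)$ be the closed disk of radius $t$ about the origin. Then $V(t)=D(t)$, and the sets

$$\big(\mathbf R_+\times\{0,1\}\big)\cup\big([k,\infty)\times[0,1]\big),\qquad k=1,2,\dots,$$

form a chain of Browder sets. Their intersection consists of two disjoint half-lines. The blocking property does pass to intersections of chains, so the difficulty does not arise above. Our proof shows, moreover, that every Browder set contains a minimal one.

(ii) The proof uses neither the convexity of $D(t)$ nor the condition $D(0)=\{0\}$. Under the latter condition every Browder set contains $0$, so the maximal one is unique.

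(iii) Any proof of Theorem 2.2 also establishes Lemma 2.1. Translate $B$ so that $0\in B$, and take $K=C=B$, $F=G$, $\theta(x,y)=x-y$, $\tau(u,x)=u-x$ and $D(t)=\min(t,1)B$. For a solution at $t=1$, the choice $u=y$ gives $x=y\in G(x)$.

(iv) If $\tau(u,x)=u-x$, then hypothesis (i) is trivial. Hypothesis (ii) holds as well, since $\Pi(x,y,t)$ is nonempty and convex. This gives Theorems 2.3 and 2.4 of [13], and with them the theorems of Kojima and Eaves as stated in Corollaries 2.5 and 2.6 there.
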